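# Recycling Multipliers in Binary Optimization: Primal-Dual Smoothing Attains the Goemans–Williamson Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

PDBO, the primal-dual method of Liu et al., finds good solutions to large binary problems by projected gradient descent-ascent. Its analysis shows that the iterates become binary, but does not bound their objective value. We prove that PDBO, with its update rule unchanged, achieves the guarantees of semidefinite programming when it is restarted from the midpoint of its initial and final multipliers. The proof rests on a description of a single run started deep in the convex region. The primal output of such a run is a hyperplane rounding of a matrix exponential, and its dual output performs one step of matrix scaling. Under restarts, the multipliers converge linearly to a near-optimal semidefinite certificate. For Max-Cut, the expected approximation ratio is at least $0.878\ldots-\epsilon$ on every weighted graph. The running time is polynomial in general and nearly linear on nearly regular graphs. The same procedure attains the ratio $2/\pi-\epsilon$ for positive semidefinite forms and $\Omega(1/\log n)$ for arbitrary quadratic forms with zero diagonal.

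## 1 Introduction

This paper concerns the *quadratic binary optimization* problem

$$
\min_{x\in\{0,1\}^n} f(x),\qquad f(x):=x^\top Wx-\mathbf 1^\top Wx, \tag{1}
$$

where $W\ne0$ is symmetric with zero diagonal. If $W$ is a nonnegative weight matrix, then $-f(x)$ is the weight of a cut and (1) is Max-Cut. With signed weights and one extra variable, (1) covers every quadratic unconstrained binary optimization (QUBO) problem.

The standard worst-case guarantees for (1) come from semidefinite programming (SDP). Rounding the relaxation gives the ratio $\alpha_{\rm GW}=0.878\ldots$ for Max-Cut [2], $2/\pi$ for positive semidefinite forms [3], and $\Omega(1/\log n)$ in general [4]. The first constant is optimal under the Unique Games Conjecture [5], and a recent preprint claims the corresponding NP-hardness [6]. The relaxation can be solved by matrix multiplicative weights and related methods [7, 8], or approximated by assigning a vector of large constant dimension to each variable [9].

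Many fast heuristics instead keep one scalar per variable and gradually deform a convex landscape into a nonconvex one [10, 11]. Related Ising machines regulate each amplitude with a feedback variable, which can be read as a Lagrange multiplier [12, 13]. The published Goemans–Williamson-type statements that we know for such machines concern the rounding stage, and presuppose a good relaxed solution [14, 15].

Liu et al. [1] proposed a particularly simple method of this kind, called PDBO. It attaches a multiplier to each constraint $x_i^2-x_i=0$ and applies projected gradient descent-ascent. They prove convergence to binary points and leave the objective value to experiments. They also point out that the best convexification available to $n$ multipliers is the SDP bound, whereas a single multiplier gives only the eigenvalue bound. It is not clear that their dynamics can exploit this. The multipliers only decrease, they leave the convex region for good, and the dual bounds reported in [1] exceed the cuts found by 29–46%.

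We show that the final multipliers contain the information needed to solve the SDP. Each of them records how long its coordinate stayed fractional, and this time is determined by the logarithm of a Gaussian amplitude. Reusing it in the next run corrects the diagonal of a positive semidefinite matrix that is never formed. Our contributions are the following.

- **A Reflection Law.** We determine the primal and dual outputs of a PDBO run, in discrete time and with explicit errors (Theorem 3.1). The analysis includes the projection and the perturbation rule of [1].
- **Convergence to the SDP.** Restarting from the midpoint of the initial and final multipliers solves the SDP to additive accuracy $O(\epsilon)$ per variable. This takes $O(\epsilon^{-1}\log(n/\epsilon)\log(1/\epsilon))$ rounds of parallel runs (Theorem 3.5).
- **Objective Guarantees.** The resulting method attains all three ratios above (Corollaries 4.1 and 4.2). With equal initial multipliers, the same runs can end at an arbitrarily poor cut (Proposition 4.3).

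Two ingredients have earlier sources. That a slowly swept system leaves an unstable equilibrium late, at the mirror image of its starting parameter, is the classical phenomenon of *delayed bifurcation* [16]. The idealized scaling step, together with its monotonicity by the Golden–Thompson inequality, is due to Lindsey [17]; see also Ji [18]. What we add is the discovery that PDBO executes this step, an error bound that gives a linear rate, and the resulting guarantees for PDBO.

## 2 Preliminaries

We scale $W$ so that $\max_i\sum_j|W_{ij}|=1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi$ denotes coordinatewise projection onto $[-1,1]$. The letter $C$ stands for absolute constants that may change from line to line. Arithmetic is exact.

Put $s=2x-\mathbf 1$ and $Y=\operatorname{diag}(y)$. The Lagrangian of [1] is

$$
L(x,y)=f(x)+\sum_i y_i(x_i^2-x_i)=\tfrac14\big(s^\top(W+Y)s-\mathbf 1^\top y-\mathbf 1^\top W\mathbf 1\big).
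$$

**Definition 2.1 (PDBO [1, Algorithm 1]).** Fix step sizes $\alpha,\beta>0$ and a tolerance $\delta>0$. In the variable $s$, a run of length $T$ iterates

$$
s^{t+1}=\Pi\big(s^t-2\alpha(W+Y^t)s^t\big),\qquad y_i^{t+1}=y_i^t-\tfrac\beta4\big(1-(s_i^t)^2\big). \tag{2}
$$

There is one exception, the *perturbation rule*. If $|s_i^t|\le2\delta$, $|((W+Y^t)s^t)_i|\le2\delta$ and $y_i^t\le0$, then $s_i^{t+1}$ is set to $2\delta$ when $s_i^t>0$ and to $-2\delta$ otherwise.

**Definition 2.2 (Relaxation and Certificate).** A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Let $\mathsf{SDP}$ be the maximum of $\langle-W,X\rangle$ over correlation matrices $X$. For $w\in\mathbb R^n$, set

$$
M(w):=W+\operatorname{diag}(w),\qquad U(w):=\mathbf 1^\top w-n\lambda_{\min}(M(w)).
$$

For every $w$ we have $U(w)\ge\mathsf{SDP}\ge\max_{s\in\{\pm1\}^n}(-s^\top Ws)$ [19]. Thus $U(w)$ is a dual certificate.

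**Remark 2.3.** The function $f$ is affine in each coordinate. Any point of the cube can therefore be rounded to a binary point, one coordinate at a time, without increasing $f$.

We use two published facts.

- **Golden–Thompson inequality [20].** For symmetric matrices $A,A'$, we have $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$.
- **Hyperplane rounding [2, 3].** Let $X$ be a correlation matrix, $\gamma\sim\mathcal N(0,X)$ and $s=\operatorname{sign}\gamma$. Then $\mathbb E(1-s_is_j)\ge\alpha_{\rm GW}(1-X_{ij})$, and $\mathbb E\,s^\top As\ge\frac2\pi\langle A,X\rangle$ for every $A\succeq0$.

## 3 Methodology

Section 3.1 describes what one run computes. Section 3.2 turns this description into a restart scheme and analyzes it. All proofs are in Appendix A.

### 3.1 Reflection of the Multipliers

We parametrize a run by positive integers $\ell\le\theta\le\Delta$, with $\theta$ even. Here $\Delta$ is the initial margin of convexity, $\theta$ acts as an inverse temperature, and $\ell$ sets the time allowed for saturation. Write

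$$
\eta=\theta/\Delta,\qquad h=\Delta^{-2},\qquad N=\theta\Delta^3/2,\qquad t_0=N-2\theta/h,
$$

and give PDBO the inputs

$$
\alpha=\frac1{2\Delta^3},\qquad \beta=\frac{16}{\theta\Delta^2},\qquad T=N+\frac\ell h,\qquad 0<\delta\le h^2e^{-8\theta\Delta}. \tag{3}
$$

The multipliers will be described by the truncated logarithm

$$
\phi(z):=2\int_{-\infty}^{\ell}\min\{1,e^{2v}z^2\}\,dv-2\ell=
\begin{cases}1+\log z^2,&|z|\ge e^{-\ell},\\ e^{2\ell}z^2-2\ell,&|z|<e^{-\ell}.\end{cases}
$$

**Theorem 3.1 (Reflection Law).** *Suppose $\eta$ is smaller than a suitable absolute constant. Let $w\in[-1,2]^n$, and run PDBO with inputs (3) from $y^0=w+\Delta\mathbf 1$ and any $s^0$ with $\|s^0\|\le\eta$. Put*

$$
K=e^{-\theta M(w)/2},\qquad z=Ks^0 .
$$

*There is a vector $\nu\in\mathbb R_+^n$ with $\|\nu\|\le C\big(\eta\|z\|+\|K\|\|s^0\|^3\big)$ such that, for every $i$:*

1. *for $t\le t_0$, we have $|s_i^t|\le5\eta$;*
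2. *for $t_0\le t\le T$, we have $\big|s_i^t-\Pi(e^{h(t-N)}z_i^t)\big|\le\eta$ for some $z_i^t$ with $|z_i^t-z_i|\le\nu_i$;*
3. *for some $z_i'$ with $|z_i'-z_i|\le\nu_i$,*

$$
\Big|\frac{y_i^0+y_i^T}2-w_i-\frac{\phi(z_i')}\theta\Big|\le\frac{C\eta}\theta .
$$

If $s^0$ is isotropic Gaussian, then $z$ has covariance proportional to $e^{-\theta M(w)}$. Part 2 then says that the run ends near a hyperplane rounding of this matrix, on the coordinates whose variance is not too small. Part 3 says that the midpoint of the multipliers measures the logarithm of its diagonal.

### 3.2 Multiplier Recycling

#### 3.2.1 The Restart Scheme

Let $\epsilon$ be smaller than a suitable absolute constant, with $1/\epsilon$ an integer. Let $c_0=\exp\mathbb E(1+\log\xi_1^2)\approx0.76$, where $\xi_1$ is standard normal. Set

$$
\begin{gathered}
\eta=\epsilon^{10},\qquad \sigma=\eta^2/n,\qquad \kappa=c_0\sigma^2,\qquad \theta=2\lceil\epsilon^{-1}\log(n/\kappa)\rceil,\qquad \Delta=\theta/\eta,\\
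\ell=\lceil\log(1/\epsilon)\rceil,\qquad B=\epsilon^{-2},\qquad R=\lceil C_0\theta\log(1/\epsilon)\rceil+\theta,
\end{gathered} \tag{4}
$$

where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: PDBO with recycled multipliers**
>
> Set $w^0=\mathbf 1$. For $k=0,\dots,R-1$:
>
> 1. Put $y^0=w^k+\Delta\mathbf 1$.
> 2. Independently for $j=1,\dots,B$, draw $\xi\sim\mathcal N(0,I)$ and let $s^0$ be the projection of $\sigma\xi$ onto the ball of radius $\eta$. Run PDBO from $(s^0,y^0)$ with inputs (3), and call its final multiplier $y^{T,j}$.
> 3. Let $w^{k+1}$ be the projection of $\frac1B\sum_j\frac12(y^0+y^{T,j})$ onto $[-1,2]^n$.
>
> Return the primal iterate of least objective value, rounded as in Remark 2.3.

As in [1], every run starts with positive multipliers and a convex Lagrangian, and the runs of a batch can be executed in parallel. Randomness enters only through the initial points. The total number of iterations is $RBT=\operatorname{poly}(1/\epsilon)\log^5n$, and each costs one multiplication by $W$.

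#### 3.2.2 Convergence Analysis

For $w\in[-1,2]^n$, define

$$
X=\kappa e^{-\theta M(w)},\qquad \tau=\operatorname{tr}X,\qquad r_i=\sqrt{X_{ii}},\qquad \hat X_{ij}=\frac{X_{ij}}{r_ir_j}.
$$

The matrix $\hat X$ is a correlation matrix. Theorem 3.1 applies to the runs of Algorithm 1 in the following form.

**Corollary 3.2.** *Conditionally on $w^k=w$, parts 1–3 of Theorem 3.1 hold for each run of round $k$ with $z=\sigma K\xi\sim\mathcal N(0,X/c_0)$ and $\mathbb E\|\nu\|\le C\eta\sqrt\tau$.*

The choice of $c_0$ gives $\mathbb E(1+\log z_i^2)=\log X_{ii}$. A round therefore approximates the scaling step $w_i\leftarrow w_i+\theta^{-1}\log X_{ii}$, whose fixed points satisfy $X_{ii}=1$. To account for the cap $w_i\le2$, put

$$
u_i^\circ=\min\{\log X_{ii},\,\theta(2-w_i)\},\qquad \tilde r_i=r_ie^{-u_i^\circ/2}.
$$

For each $i$, either $\tilde r_i=1$ or $1<\tilde r_i\le r_i$. We measure progress by a potential and a residual:

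$$
\Psi(w)=\mathbf 1^\top w+\frac\tau\theta,\qquad H(w)=\sum_i(r_i-\tilde r_i)^2 .
$$

**Proposition 3.3 (Descent).** *Conditionally on $w^k=w$,*

$$
\theta\,\big(\mathbb E\,\Psi(w^{k+1})-\Psi(w)\big)\le-H(w)+C\epsilon(n+\tau).
$$

The next proposition shows that the duality gap is controlled by $H$ itself rather than by its square root. This is the source of the linear rate.

**Proposition 3.4 (Error Bound).** *For every $w\in[-1,2]^n$, we have $\tau\le C(n+H)$ and $U(w)\le\Psi(w)+\epsilon n$. Moreover, each of the quantities*

$$
U(w)-\langle-W,\hat X\rangle,\qquad \sum_i(r_i-1)^2,\qquad \Psi(w)-\mathsf{SDP}
$$

*is at most $C(H+\epsilon n)$.*

Combining the two propositions gives our main result.

**Theorem 3.5.** *Algorithm 1 has the following properties for every $W$.*

*(a) **Dual.** For each $k$, we have $M(w^k)\succeq-\epsilon I$ with probability at least $1-\epsilon/n$. Both $\mathbb E\,\mathbf 1^\top w^k$ and $\mathbb E\,U(w^k)$ are at most*

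$$
\mathsf{SDP}+2ne^{-k/(C\theta)}+C\epsilon n .
$$

*(b) **Primal.** Choose $k$ uniformly among the last $\theta$ rounds, and consider the first run of that round. There is a vector $\gamma$, distributed as $\mathcal N(0,\hat X)$ given $w^k$, such that*

$$
\mathbb E\langle-W,\hat X\rangle\ge\mathsf{SDP}-C\epsilon n,\qquad \mathbb E\|s^T-\operatorname{sign}\gamma\|_1\le C\epsilon n .
$$

*For $t_0\le t\le N$ and $\lambda_t=e^{h(t-N)}/\sqrt{c_0}$, we also have $\mathbb E\|s^t-\Pi(\lambda_t\gamma)\|_1\le C\sqrt\epsilon\,n$.*

By part (a), the multipliers approach the tightest convexification of the Lagrangian. By part (b), the final iterate is nearly binary and is close to a hyperplane rounding of a near-optimal SDP solution.

## 4 Approximation Guarantees

### 4.1 Applications

**Max-Cut.** Let $W$ be nonnegative, and let $\mathsf{OPT}$ be the maximum cut weight. Let $\varrho\le n$ be the ratio of the maximum weighted degree to the average weighted degree.

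**Corollary 4.1.** *The iterate of Theorem 3.5(b) satisfies*

$$
\mathbb E[-f(x^T)]\ge(\alpha_{\rm GW}-C\varrho\epsilon)\,\mathsf{OPT}.
$$

*Consequently, for each $\epsilon'>0$, Algorithm 1 returns a cut of expected weight at least $(\alpha_{\rm GW}-\epsilon')\mathsf{OPT}$ using $\operatorname{poly}(\varrho/\epsilon')\log^5n$ PDBO iterations.*

**QUBO.** Now let $W$ have arbitrary signs, and let $\hat s\in\{\pm1\}^n$ be the output of Algorithm 1. Put $Q=\max_{s\in\{\pm1\}^n}(-s^\top Ws)$.

**Corollary 4.2.** *The following guarantees hold in polynomial time.*

*(a) If $\epsilon=n^{-5}/C$ for a sufficiently large integer $C$, then $\mathbb E[-\hat s^\top W\hat s]\ge Q/(128\log n)$.*

*(b) If $-W$ is the off-diagonal part of $A\succeq0$ and $\epsilon$ is inverse polynomial in $n$, then*

$$
\mathbb E\,\hat s^\top A\hat s\ge\Big(\frac2\pi-C\epsilon n^2\Big)\max_{s\in\{\pm1\}^n}s^\top As .
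$$

### 4.2 Landscape Analysis

In [1], PDBO is interpreted as following a landscape that changes from convex to nonconvex. Theorem 3.1 refines this picture when the initial margin is large. Until time $t_0$, the multipliers are close to $w+\Delta(1-2t/N)\mathbf 1$, so convexity is lost near time $N/2$. The iterate does not leave the center then. It has contracted throughout the convex phase, and it needs an equally long concave phase to recover.

At time $N$, the scalar contraction and expansion cancel, leaving the filter $e^{-\theta M(w)/2}$. Coordinate $i$ saturates near time $N-h^{-1}\log|z_i|$, and its multiplier stops at that moment. The final multiplier is thus approximately a reflection of the initial one, and their midpoint carries the correction $\theta^{-1}\log z_i^2$.

### 4.3 Discussion

The guarantee depends on learning a different initial multiplier for each coordinate. Consider the graph $G_m$ with the following edges:

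- one edge $pq$ of weight $2$;
- $m$ further disjoint edges of weight $1$;
- an edge of weight $1/m$ from $p$ to each endpoint of those $m$ edges.

Its maximum cut has weight at least $m$.

**Proposition 4.3.** *Fix $m$, and make one run as in Algorithm 1 on the normalized graph $G_m$, with $w=\bar w\mathbf 1$ and $\bar w\in[-1,2]$. As $\epsilon\to0$, the following holds with probability tending to one, uniformly in $\bar w$. In the original weights, every iterate has $-f(x^t)\le m/2+4+o(1)$, and every binary iterate cuts weight at most $4$.*

Our results have several limits. They concern PDBO with restarts, not a single run from equal multipliers. They use Gaussian initial points near the center, a large margin $\Delta$ and a very small tolerance $\delta$, whereas the experiments of [1] use uniform initial points and moderate parameters. We have not optimized the dependence on $\epsilon$: the choice (4) gives $T=O(\epsilon^{-34}\log^4(n/\epsilon))$, so the total work exceeds that of dedicated solvers [8]. We report no experiments.

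## 5 Conclusions

We have proved objective guarantees for the PDBO iteration. A run from deep in the convex region samples a Gaussian vector, rounds it, and stores a matrix scaling correction in its multipliers. Reusing that correction yields near-optimal SDP certificates and the Goemans–Williamson ratio. Two questions remain open. One is whether a moderate margin, under which coordinates interact while they saturate, provably improves on hyperplane rounding. The other is whether recycling gives comparable guarantees for objectives of higher degree.

## A Proofs

### A.1 Proof of Theorem 3.1

Write $M=M(w)$, $a=2\alpha=h/\Delta$ and $b=\beta/4=4h/\theta$. Then

$$
-2I\preceq M\preceq3I,\qquad aN=\theta/2,\qquad bN=2\Delta,\qquad Nh^2=\eta/2 .
$$

Since $\Delta\ge1/\eta$, we may assume that $\Delta$ exceeds any given absolute constant. Summing the dual updates gives

$$
Y^t=\operatorname{diag}(w)+(\Delta-bt)I+D^t,\qquad D^t:=b\sum_{j<t}\operatorname{diag}(s^j)^2 .
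$$

In particular,

$$
\theta\Big(\frac{y_i^0+y_i^T}2-w_i\Big)=2h\sum_{t<T}(s_i^t)^2-2\ell . \tag{5}
$$

**Step 0: Removing the perturbation rule.** With or without the rule, the iterates lie in $[-1,1]^n\times[-2\Delta,2\Delta]^n$. On this set the map (2) is $(1+8h)$-Lipschitz in the maximum norm. The rule changes a coordinate of $s^{t+1}$ by at most $6\delta$. Since $hT\le\theta\Delta$, the two trajectories differ in the maximum norm by at most

$$
6\delta\sum_{j<T}(1+8h)^j\le\delta h^{-1}e^{8\theta\Delta}\le h\le\eta/\theta .
$$

It therefore suffices to treat (2), and to prove part 1 with $4\eta$, part 2 with equality, and part 3.

**Step 1: The linear phase.** Put $A_t=\big(1+h(2t/N-1)\big)I-aM$, so that

$$
s^{t+1}=\Pi\big((A_t-aD^t)s^t\big).
$$

For $t\le N$ we have $\|A_t-I\|\le2h$. These matrices commute, are positive definite, and share a top eigenvector. Hence $K_t:=A_{t-1}\cdots A_0$ satisfies $\|K_t\|=\prod_{j<t}\|A_j\|$. Taking logarithms gives

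$$
K_t=\exp\big(-ht(1-t/N)I-atM+E_t\big),\qquad \|E_t\|\le h+CNh^2\le C\eta, \tag{6}
$$

where $E_t$ commutes with $M$.

For $t\le t_0$ we have $1-t/N\ge4/\Delta$, and so $2at\le\frac12ht(1-t/N)$. It follows that

$$
\|K_t\|\le2\exp\big(-\tfrac h4\min\{t,N-t\}\big),\qquad \sum_{t\le t_0}\|K_t\|^2\le C/h . \tag{7}
$$

We claim that, up to time $t_0$, the projection is inactive and $\|s^t\|\le2\|K_t\|\|s^0\|$. Suppose this holds up to some time $t<t_0$. By (7), $\|D^j\|\le C\|s^0\|^2/\theta$ for all $j\le t+1$. Using $\|A_j\|\ge\frac12$ and $aN=\theta/2$, we obtain

$$
\Big\|\prod_{j\le t}(A_j-aD^j)-K_{t+1}\Big\|
\le\prod_{j\le t}\big(\|A_j\|+a\|D^j\|\big)-\prod_{j\le t}\|A_j\|
\le C\|K_{t+1}\|\|s^0\|^2 . \tag{8}
$$

For small $\eta$, the next point before projection thus has norm at most $2\|K_{t+1}\|\|s^0\|\le4\eta<1$. This proves the claim and part 1.

At time $t_0$ we have $ht_0(1-t_0/N)=2\theta-8\eta$ and $at_0=\theta/2-2\eta$. By (6), $e^{2\theta}K_{t_0}=(I+E)K$ with $\|E\|\le C\eta$. Together with (8), this yields

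$$
\|e^{2\theta}s^{t_0}-z\|\le C\big(\eta\|z\|+\|K\|\|s^0\|^3\big). \tag{9}
$$

**Step 2: Saturation.** For $t_0\le t\le T$ we have

$$
|2t/N-2|\le8/\Delta,\qquad \|D^t\|\le\|D^{t_0}\|+b(T-t_0)\le C .
$$

Also $0\le e^h-1-h\le h^2\le a$. The matrix $A_t-aD^t-e^hI$ therefore has norm at most $Ca$ on both $\ell_2$ and $\ell_\infty$. Hence

$$
s^{t+1}=\Pi(e^hs^t+p^t),\qquad \|p^t\|\le Ca\|s^t\|,\qquad \|p^t\|_\infty\le Ca\le h .
$$

Define an unprojected sequence with the same forcing by $\tilde s^{t_0}=s^{t_0}$ and $\tilde s^{t+1}=e^h\tilde s^t+p^t$. We show by induction that $s^t=\Pi(\tilde s^t)$. If $|\tilde s_i^t|<1$, the two updates agree before projection. If $\tilde s_i^t\ge1$, then $s_i^t=1$, and both updates are at least $e^h-h\ge1$. The case $\tilde s_i^t\le-1$ is symmetric.

Put $z^t=e^{h(N-t)}\tilde s^t$, so that $z^{t_0}=e^{2\theta}s^{t_0}$. Since $\|s^t\|\le\|\tilde s^t\|$, we have $\|z^{t+1}-z^t\|\le Ca\|z^t\|$. As $a(T-t_0)\le3\eta$, it follows that

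$$
\sum_{t_0\le t<T}\|z^{t+1}-z^t\|\le C\eta\|z^{t_0}\| . \tag{10}
$$

Let $\nu_i=\max_{t_0\le t\le T}|z_i^t-z_i|$. Then $\|\nu\|$ is at most the sum of the left sides of (9) and (10). This proves the bound on $\nu$ and part 2.

**Step 3: The multipliers.** By (7), the terms with $t<t_0$ contribute at most $C\eta^2$ to (5). The remaining terms contribute

$$
2h\sum_{t_0\le t<T}\min\{1,e^{2h(t-N)}(z_i^t)^2\}.
$$

Each summand is continuous and nondecreasing in $|z_i^t|$. By the intermediate value theorem, the sum is unchanged when all the $z_i^t$ are replaced by a suitable single number $z_i'$ in their convex hull. This number satisfies $|z_i'-z_i|\le\nu_i$.

The result is a Riemann sum of a monotone function with values in $[0,1]$. It is therefore within $2h$ of

$$
2\int_{-2\theta}^{\ell}\min\{1,e^{2v}(z_i')^2\}\,dv .
$$

Extending the integral to $-\infty$ adds at most $e^{-4\theta}(z_i')^2\le C\|s^{t_0}\|^2\le C\eta^2$, by (10). Substituting into (5) proves part 3. ∎

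### A.2 Proof of Corollary 3.2

Radial projection gives $\|s^0\|\le\|\sigma\xi\|$, $\|Ks^0\|\le\|\sigma K\xi\|$ and $\|s^0-\sigma\xi\|\le\eta^{-2}\|\sigma\xi\|^3$. Apply Theorem 3.1, and add $|(K(s^0-\sigma\xi))_i|$ to each $\nu_i$. The conclusions then hold for $z=\sigma K\xi$, with

$$
\mathbb E\|\nu\|\le C\eta\,\sigma\|K\|_F+C\eta^{-2}\sigma^3n^{3/2}\|K\| .
$$

Finally, $\eta^{-2}\sigma^2n^{3/2}\le\eta$ and $\sigma\|K\|\le\sigma\|K\|_F=\sqrt{\tau/c_0}$. ∎

### A.3 Proof of Proposition 3.3

Let $u=\theta(w^{k+1}-w)$. The Golden–Thompson inequality gives $\tau(w^{k+1})\le\sum_iX_{ii}e^{-u_i}$. Hence

$$
\theta\big(\Psi(w^{k+1})-\Psi(w)\big)\le\sum_iq_i(u_i),\qquad q_i(v):=v+X_{ii}(e^{-v}-1). \tag{11}
$$

Let $\pi_i$ be the projection onto the interval $[\theta(-1-w_i),\theta(2-w_i)]$, which contains $0$. Then $u_i$ is the image under $\pi_i$ of the batch average of (5). Jensen's inequality for the spectral measure of $M(w)$ gives

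$$
\log X_{ii}\ge\log\kappa-\theta w_i\ge\theta(-1-w_i), \tag{12}
$$

so $u_i^\circ=\pi_i(\log X_{ii})$.

Write $z^{(j)}$ and $\nu^{(j)}$ for the vectors of Corollary 3.2 in run $j$, and define

$$
u_i^*=\pi_i\Big(\frac1B\sum_j\phi(z_i^{(j)})\Big).
$$

Both $u_i$ and $u_i^*$ are at least $-2\ell$, by (5) and the definition of $\phi$.

**Step 1: Replacing $u$ by $u^*$.** We have $|\phi'(v)|\le2\min\{e^\ell,1/|v|\}$. Part 3 of Theorem 3.1 therefore gives the two bounds

$$
|u_i-u_i^*|\le C\eta+\frac{2e^\ell}B\sum_j\nu_i^{(j)},
$$

$$
\min\{1,|u_i-u_i^*|\}\le C\eta+\sum_j\Big(\mathbb 1\{|z_i^{(j)}|<\sqrt\eta\,r_i\}+\frac{4\nu_i^{(j)}}{\sqrt\eta\,r_i}\Big).
$$

To check the second, note that its right side is at least $1$ unless $|z_i^{(j)}|\ge\sqrt\eta\,r_i\ge2\nu_i^{(j)}$ for all $j$. In that case $|\phi'|\le4/(\sqrt\eta\,r_i)$ within distance $\nu_i^{(j)}$ of each $z_i^{(j)}$.

Each indicator has expectation at most $C\sqrt\eta$. By Corollary 3.2 and Cauchy–Schwarz,

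$$
\mathbb E\sum_i\nu_i^{(j)}\le C\eta\sqrt{n\tau},\qquad \mathbb E\sum_ir_i\nu_i^{(j)}\le C\eta\tau .
$$

Since $|e^{-u_i}-e^{-u_i^*}|\le e^{2\ell}\min\{1,|u_i-u_i^*|\}$, we conclude from (4) that

$$
\mathbb E\sum_i|q_i(u_i)-q_i(u_i^*)|\le Ce^{2\ell}B\sqrt\eta\,(n+\tau)\le C\epsilon(n+\tau). \tag{13}
$$

**Step 2: Sampling error.** Put $\phi_0(v)=1+\log v^2$. For $v\neq0$,

$$
0\le\phi(v)-\phi_0(v)\le\max\{0,\log(e^{-2\ell}/v^2)\}. \tag{14}
$$

We can write $\frac1B\sum_j\phi_0(z_i^{(j)})=\log X_{ii}+\omega$, where $\omega$ is the average of $B$ independent copies of $Z=\log\xi_1^2-\mathbb E\log\xi_1^2$.

The moment $\mathbb Ee^{|Z|/4}$ is finite. For $B\ge8$, Jensen's inequality gives $\mathbb Ee^{2|\omega|}\le(\mathbb Ee^{|Z|/4})^8$. By Cauchy–Schwarz,

$$
\mathbb E|\omega|\le\mathbb E(e^{|\omega|}-1)\le\mathbb E\big(|\omega|e^{|\omega|}\big)\le CB^{-1/2}=C\epsilon .
$$

By (14), $u_i^*\ge u_i^\circ-|\omega|$. Since $\tilde r_i^2\le1+X_{ii}$, this implies

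$$
X_{ii}\,\mathbb Ee^{-u_i^*}\le\tilde r_i^2+C\epsilon(1+X_{ii}). \tag{15}
$$

It remains to bound $\mathbb Eu_i^*$.

**Case I: $X_{ii}\ge e^{-2}$.** The density of $z_i^{(j)}$ is bounded by $C$, so (14) gives $\mathbb E(\phi-\phi_0)(z_i^{(j)})\le Ce^{-\ell}\le C\epsilon$. Hence $\mathbb Eu_i^*\le u_i^\circ+C\epsilon$. Because $\tilde r_i=1$ or $1<\tilde r_i\le r_i$,

$$
u_i^\circ=2\log(r_i/\tilde r_i)\le2(r_i-\tilde r_i)/\tilde r_i\le2\tilde r_i(r_i-\tilde r_i).
$$

Combining this with (15) yields

$$
\mathbb E\,q_i(u_i^*)\le-(r_i-\tilde r_i)^2+C\epsilon(1+X_{ii}). \tag{16}
$$

**Case II: $X_{ii}<e^{-2}$.** Here $\tilde r_i=1$, and (12) shows that $\pi_i(-2)=-2$. Scaling all the $z_i^{(j)}$ up to variance $e^{-2}/c_0$ can only increase $u_i^*$. The estimate of Case I then gives $\mathbb Eu_i^*\le-2+C\epsilon$. By (15), $\mathbb E\,q_i(u_i^*)\le-1+C\epsilon$, so (16) holds again.

Summing (16) over $i$ and using (11) and (13) completes the proof. ∎

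### A.4 Proof of Proposition 3.4

Let $\mu=\lambda_{\min}(M(w))$ and $P=M(w)-\mu I$, so that $0\preceq P\preceq5I$. The duality gap is

$$
\Gamma:=U(w)-\langle-W,\hat X\rangle=\langle P,\hat X\rangle\ge0 .
$$

Let $\chi_1,\dots,\chi_n$ be the eigenvalues of $X$. The entropy of a distribution on $n$ points is at most $\log n$, so

$$
\langle P,X\rangle=\frac1\theta\sum_j\chi_j\log\frac{\|X\|}{\chi_j}\le\frac1\theta\sum_j\chi_j\log\frac{\tau}{\chi_j}\le\epsilon\tau .
$$

The rows of $V=X^{1/2}$ have lengths $r_i$. Rescale them to lengths $\tilde r_i$ to obtain $\tilde V$, and put $\tilde X=\tilde V\tilde V^\top$. Then $\|\tilde V-V\|_F^2=H$, and therefore

$$
\langle P,\tilde X\rangle=\|P^{1/2}\tilde V\|_F^2\le2\epsilon\tau+10H .
$$

If $\tilde r_i>1$, then $\theta(2-w_i)<\log X_{ii}\le-\theta\mu$, which means that $P_{ii}>2$. We also have $\tilde X_{ij}=\tilde r_i\tilde r_j\hat X_{ij}$ and

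$$
0\le\tilde r_i\tilde r_j-1\le\tfrac12(\tilde r_i^2-1)+\tfrac12(\tilde r_j^2-1).
$$

The off-diagonal entries of each row of $P$ have absolute sum at most $1$. With $J:=\sum_i(\tilde r_i^2-1)\ge0$, it follows that

$$
\langle P,\tilde X-\hat X\rangle\ge\sum_i(P_{ii}-1)(\tilde r_i^2-1)\ge J .
$$

Thus

$$
\Gamma+J\le2\epsilon\tau+10H . \tag{17}
$$

Now $\tau\le2(n+J)+2H\le2n+4\epsilon\tau+22H$, so $\tau\le4n+44H$ for $\epsilon\le1/8$. Substituting into (17) bounds $\Gamma$ and $J$ by $C(H+\epsilon n)$. The same bound follows for $\sum_i(r_i-1)^2\le2H+2J$.

Next, since $\mathsf{SDP}\ge\langle-W,\hat X\rangle$,

$$
\Psi(w)-\mathsf{SDP}\le\Gamma+n\mu+\tau/\theta,\qquad\text{where } \mu=\theta^{-1}\log(\kappa/\|X\|).
$$

If $\|X\|\ge1/4$, then $\mu\le2\epsilon$. Otherwise every $r_i$ is less than $1/2$, so $H\ge n/4$ and $n\mu\le2n\le8H$. As $\tau/\theta\le\epsilon\tau$, both cases give $\Psi(w)-\mathsf{SDP}\le C(H+\epsilon n)$.

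Finally,

$$
-\mu\le\theta^{-1}\big(\log(n/\kappa)+\log(\tau/n)\big)\le\epsilon+\frac{\tau}{n\theta},
$$

which is the inequality $U(w)\le\Psi(w)+\epsilon n$. ∎

### A.5 Proof of Theorem 3.5

Let $G_k=\mathbb E\Psi(w^k)-\mathsf{SDP}$ and $H_k=\mathbb EH(w^k)$. Since $W+I\succeq0$ and $\mathsf{SDP}\ge0$, we have $G_0\le2n$. For small $\epsilon$, Propositions 3.3 and 3.4 give

$$
G_{k+1}\le G_k-\frac{H_k}{2\theta}+\frac{C\epsilon n}\theta,\qquad -\epsilon n\le G_k\le C(H_k+\epsilon n). \tag{18}
$$

Eliminating $H_k$ and iterating yields

$$
G_k\le2ne^{-k/(C\theta)}+C\epsilon n . \tag{19}
$$

**Part (a).** The expectation bounds follow from (19), since $\mathbf 1^\top w\le\Psi(w)$ and $U(w)\le\Psi(w)+\epsilon n$.

We also have $\tau/\theta\le\Psi+n$ and $\mathsf{SDP}\le n$, so $\mathbb E\tau(w^k)\le C\theta n$. If $\lambda_{\min}(M(w^k))<-\epsilon$, then $\tau(w^k)>\kappa e^{\epsilon\theta}\ge n^2/\kappa$. By Markov's inequality, this has probability at most $C\theta\kappa/n\le\epsilon/n$.

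**Part (b).** For large $C_0$, (19) gives $G_{R-\theta}\le C\epsilon n$. Summing (18) over the last $\theta$ rounds, we obtain

$$
\frac1\theta\sum_{k=R-\theta}^{R-1}H_k\le2(G_{R-\theta}-G_R)+C\epsilon n\le C\epsilon n .
$$

For the randomly chosen round, Proposition 3.4 and $U\ge\mathsf{SDP}$ now give

$$
\mathbb E\langle-W,\hat X\rangle\ge\mathsf{SDP}-C\epsilon n,\qquad \mathbb E\sum_i(r_i-1)^2\le C\epsilon n,\qquad \mathbb E\tau\le Cn . \tag{20}
$$

Define $\gamma_i=\sqrt{c_0}\,z_i/r_i$. Given $w^k$, the vector $\gamma$ has law $\mathcal N(0,\hat X)$. By Corollary 3.2, for $t_0\le t\le T$,

$$
\mathbb E\|s^t-\Pi(e^{h(t-N)}z)\|_1\le\eta n+Ce^\ell\eta\sqrt{n\,\mathbb E\tau}\le C\epsilon n . \tag{21}
$$

At $t=T$, we have $|\Pi(e^\ell z_i)-\operatorname{sign}\gamma_i|\le\mathbb 1\{|z_i|<e^{-\ell}\}$. If $r_i\ge1/2$, this event has conditional probability at most $C\epsilon$. By (20), the expected number of indices with $r_i<1/2$ is at most $C\epsilon n$. Together with (21), this proves the bound on $s^T$.

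For $t\le N$, we have $e^{h(t-N)}z_i=\lambda_tr_i\gamma_i$ and $\lambda_t\le C$. Replacing each $r_i$ by $1$ in (21) costs at most $C\,\mathbb E\sum_i|r_i-1|\le C\sqrt\epsilon\,n$. ∎

### A.6 Proof of Corollary 4.1

For $s,s'\in[-1,1]^n$, the normalization of $W$ gives

$$
|s^\top Ws-s'^\top Ws'|\le2\|s-s'\|_1 . \tag{22}
$$

By (22), Theorem 3.5(b) and the hyperplane rounding inequality,

$$
\mathbb E[-f(x^T)]\ge\frac{\alpha_{\rm GW}}4\big(\mathbf 1^\top W\mathbf 1+\mathsf{SDP}\big)-C\epsilon n\ge\alpha_{\rm GW}\mathsf{OPT}-C\epsilon n .
$$

A uniformly random cut shows that $\mathsf{OPT}\ge\frac14\mathbf 1^\top W\mathbf 1=n/(4\varrho)$, which gives the first claim. The output of Algorithm 1 is at least as good as every iterate. Taking $\epsilon$ of order $\epsilon'/\varrho$ gives the second claim. ∎

### A.7 Proof of Corollary 4.2

Apply Remark 2.3 to a vector $s$ supported on two coordinates. This shows that $Q\ge2\max_{i,j}|W_{ij}|\ge2/n$.

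**Part (a).** The numbers $\lambda_t$ increase by factors $e^h<2$, from $e^{-2\theta}/\sqrt{c_0}$ at $t_0$ to $1/\sqrt{c_0}$ at $N$. We can therefore choose $t\in[t_0,N]$ such that $\lambda=\lambda_t$ lies in $[\frac18,\frac14]\cdot(\log n)^{-1/2}$.

We use the truncation argument of [4]. The bound $\mathbb E(|\xi_1|-v)_+^2\le e^{-v^2/2}$ for $v\ge0$, with Cauchy–Schwarz, gives

$$
\mathbb E\big|\Pi(\lambda\gamma_i)\Pi(\lambda\gamma_j)-\lambda^2\gamma_i\gamma_j\big|\le2\lambda^2e^{-1/(4\lambda^2)}\le2\lambda^2n^{-4}.
$$

By (22) and Theorem 3.5(b),

$$
\mathbb E[-(s^t)^\top Ws^t]\ge\lambda^2\big(\mathsf{SDP}-2n^{-3}\big)-C\sqrt\epsilon\,n .
$$

Here $\mathsf{SDP}\ge Q$ and $2n^{-3}\le Q/4$. For the stated $\epsilon$, the last term is at most $\lambda^2Q/4$. The right side is thus at least $\lambda^2Q/2\ge Q/(128\log n)$.

**Part (b).** For binary $s$ we have $s^\top As=\operatorname{tr}A-s^\top Ws$. By (22), Theorem 3.5(b) and the hyperplane rounding inequality,

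$$
\mathbb E\,\hat s^\top A\hat s\ge\tfrac2\pi(\operatorname{tr}A+\mathsf{SDP})-C\epsilon n .
$$

The optimum equals $\operatorname{tr}A+Q\ge2/n$, and the claim follows. ∎

### A.8 Proof of Proposition 4.3

Let $S$ be the set of the $2m$ endpoints of the unit edges, and consider the unnormalized weight matrix. Vectors supported on $S$ with zero sum form an invariant subspace, on which the eigenvalues belong to $\{\pm1\}$.

The orthogonal complement is spanned by the indicators of $q$, $p$ and $S$. On it, the matrix is tridiagonal with nonzero off-diagonal entries, and its least eigenvalue is at most $-2$. The least eigenvalue of the whole matrix is therefore simple, and its unit eigenvector $v$ is constant and nonzero on $S$.

For $w=\bar w\mathbf 1$, the matrix $K/\|K\|$ does not depend on $\bar w$ and tends to $vv^\top$ as $\epsilon\to0$. Since $n$ is fixed, Corollary 3.2 gives

$$
\frac z{\sigma\|K\|}\to(v^\top\xi)\,v,\qquad \frac{\|\nu\|}{\sigma\|K\|}\to0
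$$

in probability, uniformly in $\bar w$. With probability tending to one, the numbers $z_i^t$ with $i\in S$ and $t_0\le t\le T$ thus all have the same sign.

Parts 1 and 2 of Theorem 3.1 then give $s_i^ts_j^t\ge-C\eta$ for all $i,j\in S$ and all $t$. Each unit edge contributes $(1-s_i^ts_j^t)/2\le\frac12+C\eta$ to $-f(x^t)$, and contributes zero if $s^t$ is binary. The other edges have total weight $4$. ∎
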